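# The Forward-Reflected-Backward Algorithm with Optimal Rate O(1/N) for Affine Monotone Variational Inequalities in UMD Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

The standard $O(1/N)$ estimates for monotone variational inequalities in a Banach space rely on 2-uniform convexity, which excludes $L_p$ with $p>2$. We show that for affine operators on bounded closed convex sets this hypothesis can be replaced by the UMD property. The generalized projection in the forward-reflected-backward algorithm is replaced by a projection with memory. After $N$ operator evaluations the gap of the averaged iterate is at most $8\beta^2LR^2/N$, where $\beta$ is the UMD constant, $L$ is the Lipschitz constant and $R$ is the radius of the feasible set. An adaptive variant has the same order without knowing $L$. The new projection is a convex minimization that needs no further operator evaluations, and its objective is explicit in finite products of $L_p$ spaces, $1<p<\infty$. It also gives the rate $O(1/N^2)$ for convex quadratic minimization. For deterministic methods the order $1/N$ is optimal in every infinite-dimensional UMD space. Uniform convexity is not enough: for each $q>2$ there is a $q$-uniformly convex and uniformly smooth space in which the optimal order for affine problems is $N^{-2/q}$.

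**Keywords**

Variational inequality, affine monotone operator, forward-reflected-backward algorithm, UMD space, martingale, oracle complexity

## 1. Introduction

Obstacle problems, complementarity problems, zero-sum games and constrained operator equations are all instances of the variational inequality [1, 2]

$$\text{find } x\in C:\quad \langle Ax,y-x\rangle\ge 0\quad\forall y\in C. \tag{1}$$

Here $C$ is a closed convex subset of a Banach space $E$, and $A$ is a monotone operator with values in $E^*$. In many basic examples, including all bilinear games, $A$ is affine.

In a Hilbert space the classical methods for (1) are those of Korpelevich [3] and Popov [4]. Nemirovski [5] proved the rate $O(1/N)$ for Lipschitz operators in any geometry that admits a bounded strongly convex prox-function. Malitsky and Tam [6] introduced the forward-reflected-backward algorithm, which uses one operator value and one projection per step. Denisov and Semenov [7] studied its adaptive Banach space version

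$$x_{n+1}=\Pi_CJ^{-1}\big(Jx_n-\lambda_nAx_n-\lambda_{n-1}(Ax_n-Ax_{n-1})\big), \tag{2}$$

where $J$ is the normalized duality mapping and $\Pi_C$ is the Alber projection [8]. They proved weak convergence in 2-uniformly convex and uniformly smooth spaces with weakly sequentially continuous $J$. A gap estimate for this scheme is given in [9]. The last section of [7] anticipates an extension to uniformly convex and uniformly smooth spaces. We study the quantitative side of this question: can the rate $1/N$ survive without 2-uniform convexity?

The obstacle is the error sum $\sum_n\langle Ax_n-Ax_{n-1},x_n-x_{n+1}\rangle$. Estimating it term by term requires a bound on $\sum_n\|x_{n+1}-x_n\|^2$. In a $q$-uniformly convex space only the $q$-th powers are controlled, and the usual argument gives $N^{-2/q}$. See [10] for recent methods in $\ell_p$ geometry with $p\ge2$. For smooth convex minimization a loss of rate in $\ell_p$, $p>2$, is known to be unavoidable [11].

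The closest positive results are finite-dimensional. Sherman [12] obtained a rate close to $1/N$ for box-simplex games, and Jambulapati and Tian [13] refined and extended his method. Their regularizers are built from the entries of the game matrix. Ene, Nguyen and Vladu [14] used coordinate weights built from the squared movements of the iterates, with dimension-dependent guarantees.

In this paper we obtain the rate $O(1/N)$ for affine monotone problems on bounded sets in every UMD space, using only values of the operator. The class includes the Lebesgue, Sobolev and Schatten spaces with exponents in $(1,\infty)$, and their finite products. To our knowledge, the result is new already for $L_p$ with $p>2$. For $\ell_1^n$, $\ell_\infty^n$ and the nuclear and spectral norms it costs a factor $\ln^2 n$. We also prove that the rate is optimal for deterministic methods, and that it fails in some uniformly convex spaces.

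The idea is to estimate the error sum as a whole, through Rademacher averages of the increments. Every bounded linear operator respects such averages. We then construct a projection whose increments have bounded Rademacher averages.

The passage from martingale inequalities to algorithms by minimax comes from online learning [15, 16]. Foster, Rakhlin and Sridharan [17] used the UMD property to bound regret by Rademacher averages of the gradients; we need to control the movements of the iterates instead. Our formulas for $L_p$ follow Burkholder's special function method in its pathwise form, cf. [18].

## 2. Preliminaries

Throughout, $E$ is a real reflexive Banach space with dual $(E^*,\|\cdot\|_*)$. It is $q$-uniformly convex if its modulus of convexity is at least $c\varepsilon^q$ for some $c>0$. For $1<p<\infty$ put $p^*=\max\{p,\,p/(p-1)\}$. All martingales are finite sequences on finite probability spaces, and their first term may be random.

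The space $E$ is a *UMD space* if there is $\beta\ge1$ such that

$$\mathbb E\Big\|\sum_{k=0}^m\theta_k(g_k-g_{k-1})\Big\|^2\le\beta^2\,\mathbb E\|g_m\|^2,\qquad g_{-1}=0, \tag{3}$$

for all $E$-valued martingales $(g_0,\dots,g_m)$ and all signs $\theta_k=\pm1$. The least such $\beta$ is denoted by $\beta(E)$. The following facts are known [19, 20]:

- UMD spaces are reflexive and K-convex;
- $\beta(E^*)=\beta(E)$ and $\beta(X\oplus_2Y)=\max\{\beta(X),\beta(Y)\}$;
- $L_p$, the Schatten class $S_p$ and their closed subspaces have $\beta\le c\,p^*$, with an absolute constant $c$.

Since UMD spaces are K-convex, the theorem of Figiel and Tomczak-Jaegermann applies to them.

**Lemma 1** ([21]). *For an infinite-dimensional UMD space $E$ there is $c_E>0$ with the following property. For each $m$ there are linear operators $P:E\to\ell_2^m$ and $I:\ell_2^m\to E$ such that $PI$ is the identity, $\|P\|\le1$ and $\|I\|\le c_E$.*

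Let $[\,\cdot\,]$ and $[\,\cdot\,]_*$ be norms on finitely supported sequences in $E$ and $E^*$. Finite sequences are extended by zeros. We call the pair *admissible* if:

- a sequence with one nonzero term has the norm of that term;
- shifting a sequence preserves its norm, and replacing terms by zero does not increase it;
- $\big|\sum_k\langle e_k,d_k\rangle\big|\le[e]_*[d]$.

The main example is the *Rademacher pair*

$$[d]=\Big(\mathbb E\Big\|\sum_k\varepsilon_kd_k\Big\|^2\Big)^{1/2},\qquad [e]_*=\Big(\mathbb E\Big\|\sum_k\varepsilon_ke_k\Big\|_*^2\Big)^{1/2},$$

where $\varepsilon_k$ are independent uniform signs. Admissibility follows from Jensen's inequality and the identity $\sum_k\langle e_k,d_k\rangle=\mathbb E\langle\sum_k\varepsilon_ke_k,\sum_k\varepsilon_kd_k\rangle$.

The second example concerns the spaces

$$E=L_{p_1}(\Omega_1)\times\dots\times L_{p_s}(\Omega_s),\qquad\|x\|=\sum_{i=1}^s\|x^i\|_{p_i},\qquad 1<p_i<\infty. \tag{4}$$

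We view their elements as functions on the disjoint union $\Omega$ of the $\Omega_i$, and write $p^*=\max_ip_i^*$. The *lattice pair* is

$$[d]=\Big\|\Big(\sum_kd_k^2\Big)^{1/2}\Big\|,\qquad[e]_*=\Big\|\Big(\sum_ke_k^2\Big)^{1/2}\Big\|_*.$$

It is admissible by the pointwise Cauchy–Schwarz inequality.

Given an admissible pair, define the variation of a path by

$$V(z_0,\dots,z_m)=[(z_1-z_0,\dots,z_m-z_{m-1})].$$

We will use the following form of the Lipschitz condition:

$$[(Az_1-Az_0,\dots,Az_m-Az_{m-1})]_*\le L\,V(z_0,\dots,z_m)\quad\forall m,\ \forall z_0,\dots,z_m\in C. \tag{5}$$

**Lemma 2.** *Let $Ax=Bx+b$, where $B:E\to E^*$ is bounded and linear. Then (5) holds with $L=\|B\|$ for the Rademacher pair, and with $L=2\|B\|$ for the lattice pair.*

**Proof.** The first claim follows from $\sum_k\varepsilon_kBd_k=B\sum_k\varepsilon_kd_k$. The second is Krivine's form of the Grothendieck inequality [22, Theorem 1.f.14]. It states that a bounded operator between real Banach lattices satisfies $\|(\sum|Bd_k|^2)^{1/2}\|\le K_G\|B\|\,\|(\sum|d_k|^2)^{1/2}\|$, where $K_G<2$. ■

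## 3. Algorithm

Fix an admissible pair. We consider (1) under the following conditions:

- $C$ is closed and convex, $x_0\in C$, and $\|y-x_0\|\le R$ for all $y\in C$, with $R>0$;
- $A:C\to E^*$ is monotone and satisfies (5) with $L>0$.

Then $A$ is $L$-Lipschitz and the solution set $S$ is nonempty. The function

$$\operatorname{gap}(x)=\sup_{y\in C}\langle Ay,x-y\rangle$$

is nonnegative on $C$ and vanishes exactly on $S$ [1, Chapter III].

A *projection rule* receives functionals $u_1,u_2,\dots\in E^*$ one at a time and returns points $x_n=\Pi_n(u_1,\dots,u_n)\in C$. We call it *$K$-stable*, where $K\ge R$, if for every input sequence

$$\sum_{k=1}^n\langle u_k,x_k-y\rangle+V(x_0,\dots,x_n)\le K\qquad\forall n,\ \forall y\in C. \tag{6}$$

**Remark 1.** In a smooth 2-uniformly convex space, the rule $x_n=\Pi_CJ^{-1}(Jx_{n-1}-u_n)$ used in (2) is stable for $[d]=(\sum\|d_k\|^2)^{1/2}$. Thus (6) extends the property on which the classical analysis rests.

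We use two rules. Let $\mathcal M$ be the family of all $C$-valued martingales $f=(f_0,\dots,f_m)$, $m\ge0$.

**Rule M.** Take as $x_n$ a minimizer over $x\in C$ of the convex function

$$\langle u_n,x\rangle+\sup_{f\in\mathcal M}\Big\{\mathbb E\,V(x_0,\dots,x_{n-1},x,f_0,\dots,f_m)-\langle u_1+\dots+u_n,\mathbb Ef_0\rangle\Big\}.$$

This rule does not query the operator, but we make no claim about its arithmetic cost. In the spaces (4) there is an explicit substitute. For $t\in\mathbb R$ and $Q\ge0$ put

$$w_p(t,Q)=\begin{cases}|t|^p-\frac{p-1}{2}\,(Q+t^2)^{p/2},&1<p\le2,\\[4pt](2p)^{-p}\big((Q+2pt^2)^{p/2}-2Q^{p/2}\big),&p>2.\end{cases}$$

Write $w=w_{p_i}$ on $\Omega_i$, let $w'$ denote the derivative in the first variable, and put $\kappa=4p^*$.

**Rule L.** Suppose first that $x_0=0$ and $R=1$. Define, pointwise on $\Omega$,

$$Q_n=\sum_{k=1}^n(x_k-x_{k-1})^2,\qquad J_nx=w'\big(x,\ Q_{n-1}+(x-x_{n-1})^2\big).$$

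Take $x_n\in C$ such that

$$\langle\kappa^{-1}u_n+J_nx_n-J_nx_{n-1},\,y-x_n\rangle\ge0\qquad\forall y\in C. \tag{7}$$

In general, apply this to $(C-x_0)/R$ with the same $u_n$ and map the points back to $C$.

Inequality (7) is the characterization of the Alber projection step, with $J$ replaced by $J_n$. The only additional memory is the function $Q_n$. If $C$ is a box, (7) splits into scalar monotone problems.

**Algorithm 1.**

**Initialization.** Choose a projection rule, and either a constant step $\lambda>0$ or a parameter $\gamma>0$. Put $x_{-1}=x_0$, $\lambda_{-1}=0$ and $n=0$.

1. Evaluate $Ax_n$ and put $e_n=Ax_n-Ax_{n-1}$.
2. Put $\lambda_n=\lambda$ in the constant variant. In the adaptive variant put
$$\lambda_n=\frac{\gamma}{2(\gamma+\rho_n)^2},\qquad\rho_n=[(e_1,\dots,e_n)]_*,\quad\rho_0=0.$$
3. Calculate
$$u_{n+1}=\lambda_nAx_n+\lambda_{n-1}e_n,\qquad x_{n+1}=\Pi_{n+1}(u_1,\dots,u_{n+1}).$$
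Increase $n$ by one and return to step 1.

After $N$ evaluations of $A$ the output is

$$z_N=\frac{\sum_{n=1}^N\lambda_{n-1}x_n}{\sum_{n=1}^N\lambda_{n-1}}.$$

## 4. Main inequality

We first prove that both rules are stable, and then derive the inequality that governs Algorithm 1.

**Lemma 3.** *Suppose that $K\ge R$ and*

$$\mathbb E\,V(x_0,f_0,\dots,f_m)\le K\qquad\forall f\in\mathcal M. \tag{8}$$

*Then Rule M is well defined and $K$-stable. In a UMD space with the Rademacher pair, (8) holds with $K=\beta(E)R$.*

**Proof.** We show by induction that

$$\mathbb E\,V(x_0,\dots,x_n,f)+\sum_{k=1}^n\langle u_k,x_k-\mathbb Ef_0\rangle\le K\qquad\forall f\in\mathcal M. \tag{9}$$

The constant martingale $f=(y)$ then gives (6). For $n=0$, (9) is (8).

Assume (9) for $n-1$. For $f\in\mathcal M$ define

$$h_f(x)=\mathbb E\,V(x_0,\dots,x_{n-1},x,f)+\sum_{k=1}^{n-1}\langle u_k,x_k-\mathbb Ef_0\rangle+\langle u_n,x-\mathbb Ef_0\rangle.$$

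Each $h_f$ is convex and continuous, hence weakly lower semicontinuous. The objective of Rule M differs from $\sup_fh_f$ by a constant, so it attains its minimum on the weakly compact set $C$. It remains to find $x\in C$ with $h_f(x)\le K$ for all $f$.

Suppose there is no such point. By weak compactness there are $f^1,\dots,f^j\in\mathcal M$ and $\eta>0$ such that $\max_ih_{f^i}>K+\eta$ on $C$. The convex set

$$\{t\in\mathbb R^j:\ \text{there is } x\in C \text{ with } t_i\ge h_{f^i}(x)\text{ for all } i\}$$

is then disjoint from $(-\infty,K+\eta)^j$. Separation gives a probability vector $\alpha$ such that

$$\sum_i\alpha_ih_{f^i}(x)\ge K+\eta\qquad\forall x\in C. \tag{10}$$

Give the $f^i$ a common length by repeating their last terms. Let $f$ be the martingale that chooses $i$ with probability $\alpha_i$ at time $0$ and then follows $f^i$. Then $h_f=\sum_i\alpha_ih_{f^i}$.

Put $x=\mathbb Ef_0\in C$. The sequence $\tilde f=(x,f_0,\dots,f_m)$ also belongs to $\mathcal M$, and the last term of $h_f(x)$ vanishes. By the induction hypothesis,

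$$h_f(x)=\mathbb E\,V(x_0,\dots,x_{n-1},\tilde f)+\sum_{k=1}^{n-1}\langle u_k,x_k-\mathbb E\tilde f_0\rangle\le K.$$

This contradicts (10), so (9) holds.

For the last claim, apply (3) to $g_k=f_k-x_0$ and average over the signs. This gives $\mathbb E\,V(x_0,f)^2\le\beta^2\,\mathbb E\|f_m-x_0\|^2\le\beta^2R^2$. ■

**Lemma 4.** *Let $1<p<\infty$, $w=w_p$, $t\in\mathbb R$ and $Q\ge0$. Then:*

1. *$w(\cdot,Q)$ is convex and $w(t,Q)\le|t|^p-\big(\sqrt Q/(4p^*)\big)^p$;*
2. *$w(t+d,Q+d^2)\ge w(t,Q)+w'(t,Q)\,d$ for all $d\in\mathbb R$;*
3. *$d\mapsto w'(t+d,Q+d^2)$ is nondecreasing.*

**Proof.** Both $w$ and $w'$ are continuous on $\mathbb R\times[0,\infty)$, so we may assume $Q>0$. Put $z=t+d$, and let $\partial$ denote differentiation in $d$. The $C^1$ function $\psi(d)=w(z,Q+d^2)$ has derivative $w'(t,Q)$ at $0$. Hence statement 2 follows once $\psi$ is shown to be convex.

*Case $p\le2$.* The second derivative of $(Q+t^2)^{p/2}$ in $t$ is at most $p|t|^{p-2}$ for $t\ne0$. So $w(\cdot,Q)$ is convex. The upper bound in statement 1 follows from $(4p^*)^{-p}\le(p-1)/2$.

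Put $r=(Q+d^2+z^2)^{1/2}\ge|z|$. For $z\ne0$,

$$\partial^2(r^p)=2pr^{p-2}+p(p-2)r^{p-4}(d+z)^2\le2p|z|^{p-2}.$$

Since $\partial^2|z|^p=p(p-1)|z|^{p-2}$, the function $\psi$ is convex. Next,

$$w'(z,Q+d^2)=p|z|^{p-2}z-\tfrac{p(p-1)}2\,r^{p-2}z,$$

and for $z\neq0$

$$\partial(r^{p-2}z)=r^{p-2}-(2-p)r^{p-4}z(d+z)\le2r^{p-2}\le2|z|^{p-2}.$$

This proves statement 3.

*Case $p>2$.* Convexity of $w(\cdot,Q)$ is clear. Convexity of the power $p/2$, with weights $1-1/p$ and $1/p$, gives

$$(Q+2pt^2)^{p/2}\le\Big(1-\frac1p\Big)^{1-p/2}Q^{p/2}+p^{p/2-1}(2p)^{p/2}|t|^p\le\sqrt e\,Q^{p/2}+(2p)^p|t|^p.$$

As $2-\sqrt e>1/3>2^{-p}$, statement 1 follows.

Now put $r=(Q+d^2+2pz^2)^{1/2}$. Then

$$\partial^2(r^p)\ge p(1+2p)r^{p-2},\qquad\partial^2(Q+d^2)^{p/2}\le p(p-1)r^{p-2},$$

so $\psi$ is convex. Finally, $w'(z,Q+d^2)$ is a positive constant times $r^{p-2}z$, and

$$\partial(r^{p-2}z)=r^{p-4}\big(Q+d^2+(p-2)zd+2p(p-1)z^2\big)\ge0,$$

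because $(p-2)^2\le8p(p-1)$. ■

**Lemma 5.** *In the space (4) with the lattice pair, Rule L is well defined and $K$-stable with $K=4(s+1)p^*R$.*

**Proof.** By translation and scaling we may assume $x_0=0$ and $R=1$. We have $|w_p|\le c_p(t^2+Q)^{p/2}$ and $|w_p'|\le c_p(t^2+Q)^{(p-1)/2}$. Hence the integrals below are finite, and $J_n$ maps $E$ into $E^*$.

By statement 3 of Lemma 4 and dominated convergence, $J_n$ is the Gâteaux derivative of the continuous convex functional

$$F_n(x)=\int_\Omega\int_0^{x(\omega)}w'\big(t,\,Q_{n-1}(\omega)+(t-x_{n-1}(\omega))^2\big)\,dt\,d\omega.$$

The function $F_n(x)+\langle\kappa^{-1}u_n-J_nx_{n-1},x\rangle$ has a minimizer on $C$, and this minimizer satisfies (7).

Put $j_n=w'(x_n,Q_n)$, so that $J_nx_n=j_n$ and $J_nx_{n-1}=j_{n-1}$. For $y\in C$ let

$$T_n=\int_\Omega w(x_n,Q_n)+\langle j_n,y-x_n\rangle.$$

Then $T_0=0$ and

$$T_n-T_{n-1}=\int_\Omega\big(w(x_n,Q_n)-w(x_{n-1},Q_{n-1})-j_{n-1}(x_n-x_{n-1})\big)+\langle j_n-j_{n-1},y-x_n\rangle.$$

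The integrand is nonnegative by statement 2 of Lemma 4. By (7), the last term is at least $\kappa^{-1}\langle u_n,x_n-y\rangle$.

Let $v_i$ be the norm of $\sqrt{Q_n}$ in $L_{p_i}(\Omega_i)$, so that $\sum_iv_i=V(x_0,\dots,x_n)$. Summing and using statement 1 of Lemma 4, we get

$$\frac1\kappa\sum_{k=1}^n\langle u_k,x_k-y\rangle\le T_n\le\int_\Omega w(y,Q_n)\le\sum_{i=1}^s\Big(\|y^i\|_{p_i}^{p_i}-\Big(\frac{v_i}\kappa\Big)^{p_i}\Big)\le1+s-\frac{V(x_0,\dots,x_n)}\kappa.$$

The last step uses $\|y\|\le1$ and $a^p\ge a-1$ for $a\ge0$. This is (6). ■

From now on put $d_k=x_k-x_{k-1}$ and $\sigma_n=V(x_0,\dots,x_n)$, with $\sigma_0=0$.

**Lemma 6.** *Let Algorithm 1 use a $K$-stable rule, and put $\Gamma_n(y)=\sum_{k=1}^n\lambda_{k-1}\langle Ax_k,x_k-y\rangle$. Then for all $y\in C$*

$$\Gamma_n(y)\le K-\sigma_n+\lambda_{n-1}\langle e_n,x_n-y\rangle-\sum_{k=1}^{n-1}\lambda_{k-1}\langle e_k,d_{k+1}\rangle. \tag{11}$$

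**Proof.** The definition of $u_k$ gives $\lambda_{k-1}Ax_k=u_k+\lambda_{k-1}e_k-\lambda_{k-2}e_{k-1}$. Since $e_0=0$, summation by parts yields

$$\Gamma_n(y)=\sum_{k=1}^n\langle u_k,x_k-y\rangle+\lambda_{n-1}\langle e_n,x_n-y\rangle-\sum_{k=1}^{n-1}\lambda_{k-1}\langle e_k,d_{k+1}\rangle.$$

Now apply (6). ■

## 5. Convergence

We begin with an estimate that holds for every stable rule.

**Theorem 1.** *Under the conditions of Section 3, let Algorithm 1 use a $K$-stable rule.*

*(a) With the constant step $\lambda=1/(8LK)$,*
$$\operatorname{gap}(z_N)\le\frac{8LK^2}{N}.$$

*(b) With the adaptive step and any $\gamma>0$,*
$$\operatorname{gap}(z_N)\le\frac{2M(\gamma+2LM)^2}{\gamma N},\qquad M=K+R+\frac{2LR^2}\gamma.$$

*In both cases every weak cluster point of $(z_N)$ belongs to $S$. If $A$ is affine, the same bounds hold for $\sup_{y\in C}\langle Az_N,z_N-y\rangle$.*

**Proof.** By monotonicity, $\Gamma_n(y)\ge0$ for $y\in S$, and

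$$\langle Ay,z_N-y\rangle\le\frac{\Gamma_N(y)}{\lambda_0+\dots+\lambda_{N-1}}\qquad\forall y\in C. \tag{12}$$

If $A$ is affine, $x\mapsto\langle Ax,x-y\rangle$ is convex on $C$. Then (12) also holds with $Az_N$ in place of $Ay$.

(a) Admissibility and (5) give

$$|\langle e_n,x_n-y\rangle|\le2LR\sigma_n,\qquad\Big|\sum_{k=1}^{n-1}\langle e_k,d_{k+1}\rangle\Big|\le L\sigma_{n-1}\sigma_n.$$

Suppose that $\sigma_{n-1}\le2K$, which is true for $n=1$. Since $R\le K$, (11) gives

$$\Gamma_n(y)\le K-\sigma_n+4\lambda LK\sigma_n=K-\tfrac12\sigma_n.$$

Taking $y\in S$ we get $\sigma_n\le2K$. By induction $\Gamma_n(y)\le K$ for all $n$ and all $y\in C$, and (12) proves (a).

(b) The sequence $(\rho_n)$ is nondecreasing, so $(\lambda_n)_{n\ge0}$ is nonincreasing. Put $e^{(k)}=(e_1,\dots,e_k)$. Then

$$(\lambda_1e_1,\dots,\lambda_ne_n)=\lambda_ne^{(n)}+\sum_{k=1}^{n-1}(\lambda_k-\lambda_{k+1})e^{(k)}.$$

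By the triangle inequality,

$$[(\lambda_1e_1,\dots,\lambda_ne_n)]_*\le\sum_{k=1}^n\lambda_k(\rho_k-\rho_{k-1})\le\int_0^\infty\frac{\gamma\,dt}{2(\gamma+t)^2}=\frac12. \tag{13}$$

On the right side of (11) write $\lambda_{k-1}=\lambda_k+(\lambda_{k-1}-\lambda_k)$ for $1\le k\le n$. By (13), the terms with $\lambda_k$ contribute at most $R+\sigma_n/2$. Since $\|e_k\|_*\le2LR$, the terms with the differences contribute at most $4LR^2\lambda_0=2LR^2/\gamma$. Therefore

$$\Gamma_n(y)\le M-\tfrac12\sigma_n\qquad\forall y\in C.$$

Taking $y\in S$ gives $\sigma_n\le2M$. Hence $\rho_n\le2LM$ and $\lambda_n\ge\gamma/(2(\gamma+2LM)^2)$. Now (12) proves (b).

The claim about cluster points holds because the gap is weakly lower semicontinuous. ■

Our main result follows.

**Theorem 2.** *Let $E$ be a UMD space, and let $C\subseteq E$ be closed, convex and contained in the ball of radius $R$ about $x_0\in C$. Let $Ax=Bx+b$ be monotone, with $B$ linear and $\|B\|\le L$. Algorithm 1 with the Rademacher pair, Rule M and $\lambda=1/(8\beta(E)LR)$ satisfies*

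$$\operatorname{gap}(z_N)\le\sup_{y\in C}\langle Az_N,z_N-y\rangle\le\frac{8\,\beta(E)^2LR^2}{N}.$$

*If $E$ has the form (4), the explicit Rule L with $\lambda=1/(64(s+1)p^*LR)$ gives the bound $256(s+1)^2(p^*)^2LR^2/N$. With either rule, the adaptive variant has rate $O(1/N)$ without knowledge of $L$.*

**Proof.** Combine Theorem 1 with Lemmas 2, 3 and 5. For Rule L, use the lattice pair and the constant $2L$ in (5). ■

**Remark 2.** Theorem 1 also covers some nonlinear operators. In the space (4) one may add to $A$ a superposition operator $x\mapsto a(\cdot,x(\cdot))$, where $a(\omega,\cdot)$ is nondecreasing and $k(\omega)$-Lipschitz. Condition (5) is preserved if $a$ is measurable, $a(\cdot,0)\in E^*$, and multiplication by $k$ is bounded from $E$ to $E^*$.

**Remark 3.** In a $q$-uniformly convex space, take for $[\,\cdot\,]$ and $[\,\cdot\,]_*$ the $\ell_q$-sum and the $\ell_{q/(q-1)}$-sum of the norms. Pisier's inequality $\sum_k\mathbb E\|g_k-g_{k-1}\|^q\le c^q\,\mathbb E\|g_m\|^q$ [23] gives (8) with $K=cR$. An $L$-Lipschitz operator satisfies (5) with constant $LN^{1-2/q}$ on paths of at most $N$ steps, and only such paths are used for $z_N$ in Theorem 1(a). This recovers the rate $O(N^{-2/q})$ for all monotone Lipschitz operators.

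**Corollary 1.** *Let $X,Y$ be UMD spaces with constants at most $\beta$, and let $T:X\to Y$ be a nonzero bounded linear operator of known norm.*

*(a) Let $\Phi(x,y)=\langle y,Tx-b\rangle+\langle c,x\rangle$, where $x$ and $y$ range over nonempty closed convex subsets of the unit balls of $X$ and $Y^*$. After $N$ applications of each of $T$ and $T^*$ one obtains feasible $\bar x,\bar y$ with*
$$\max_y\Phi(\bar x,y)-\min_x\Phi(x,\bar y)\le64\beta^2\|T\|/N.$$

*(b) Let $n\ge2$, and let each of $X,Y$ be $\ell_p^n$ or the Schatten class of $n\times n$ matrices, with arbitrary exponents in $[1,\infty]$. Then the bound in (a) is $O(\|T\|\ln^2n/N)$, with an absolute constant.*

*(c) If $T$ is invertible, $\|T^{-1}\|$ is known and $0<\varepsilon\le1/2$, then a point with $\|Tx-b\|\le\varepsilon\|b\|$ can be found with $O(\beta^2\|T\|\|T^{-1}\|\ln(1/\varepsilon))$ applications of $T$ and $T^*$.*

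**Proof.** For (a), apply Theorem 2 in $X\oplus_2Y^*$ to $A(x,y)=(T^*y+c,\ b-Tx)$, with $L=\|T\|$ and $R=2\sqrt2$. Here $\langle A(x,y),(\bar x-x,\bar y-y)\rangle=\Phi(\bar x,y)-\Phi(x,\bar y)$.

For (b), each of these spaces is within Banach–Mazur distance $e$ of a space of the same kind with $p^*\le\max\{2,\ln n\}$. Hence $\beta=O(\ln n)$.

For (c), apply (a) on the full unit balls, with $c=0$, to the operator $rT$, where $r=\|T^{-1}\|\|b\|$. With $N=\lceil128\beta^2\|T\|\|T^{-1}\|\rceil$ we get $\|T(r\bar x)-b\|\le\|b\|/2$. Repeat with the residual as the new right-hand side. ■

In the vector case of (b), Rule L can be used after the same change of exponents. In particular, box-simplex games are solved explicitly with $O(\|T\|\varepsilon^{-1}\ln^2n)$ matrix-vector products and no other access to the matrix.

If $B$ is symmetric, (1) is the minimization over $C$ of $F(x)=\frac12\langle Bx,x\rangle+\langle b,x\rangle$. A stable rule can then be inserted into Nesterov's acceleration, in the form of Auslender and Teboulle [24].

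**Algorithm 2.**

**Initialization.** Choose a $K$-stable rule. Put $\lambda=1/(8LK)$ and $z_0=x_0$.

For $n=1,2,\dots$ put $t_n=2/(n+1)$ and calculate

$$y_n=(1-t_n)z_{n-1}+t_nx_{n-1},\qquad u_n=\lambda nAy_n,$$
$$x_n=\Pi_n(u_1,\dots,u_n),\qquad z_n=(1-t_n)z_{n-1}+t_nx_n.$$

**Theorem 3.** *Under the conditions of Section 3, let $Ax=Bx+b$ with $B$ bounded, linear and symmetric. Then Algorithm 2 satisfies*

$$F(z_N)-\min_CF\le\frac{16LK^2}{N(N+1)}.$$

*In a UMD space one may take $K=\beta(E)R$ and any positive $L\ge\|B\|$.*

**Proof.** Let $y$ minimize $F$ on $C$. Since $z_k-y_k=t_kd_k$ and $F$ is convex on $C$,

$$\begin{aligned}F(z_k)&=F(y_k)+\langle Ay_k,z_k-y_k\rangle+\tfrac12t_k^2\langle Bd_k,d_k\rangle\\&\le(1-t_k)F(z_{k-1})+t_kF(y)+t_k\langle Ay_k,x_k-y\rangle+\tfrac12t_k^2\langle Bd_k,d_k\rangle.\end{aligned}$$

The numbers $a_k=k(k+1)/2$ satisfy $a_k(1-t_k)=a_{k-1}$, $a_kt_k=k$ and $a_kt_k^2\le2$. Subtract $F(y)$, multiply by $\lambda a_k$ and sum. By (5) and (6),

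$$0\le\lambda a_n\big(F(z_n)-F(y)\big)\le K-\sigma_n+\lambda L\sigma_n^2.$$

If $\sigma_{n-1}\le2K$, then $\sigma_n\le\sigma_{n-1}+2R\le4K$. The right side is then at most $K-\sigma_n/2$, which forces $\sigma_n\le2K$. By induction $\lambda a_N(F(z_N)-F(y))\le K$. ■

For general convex functions with Lipschitz gradient on high-dimensional $\ell_p$ balls, $2<p<\infty$, the order $N^{-1-2/p}$ cannot be improved [11]. Theorem 3 shows that quadratic functions are strictly easier there.

## 6. Lower bounds

Let $C$ be the unit ball of $E$. A *deterministic method with $N$ calls* evaluates $A$ at points $x_1,\dots,x_N\in E$ and returns $x_{N+1}\in C$. Each point is an arbitrary function of the earlier answers. Let $\varepsilon_N(E)$ be the infimum, over such methods, of the worst gap of $x_{N+1}$ over monotone affine operators $Ax=Bx+b$ with $\|B\|\le1$.

**Theorem 4.** *(a) For every infinite-dimensional UMD space $E$,*
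$$\frac1{2c_E^2(N+1)}\le\varepsilon_N(E)\le\frac{8\beta(E)^2}N.$$

*(b) For every $q>2$ there is a separable, $q$-uniformly convex and uniformly smooth space $E$ with*
$$\tfrac16(N+1)^{-2/q}\le\varepsilon_N(E)=O(N^{-2/q}).$$

**Proof.** The upper bounds are Theorem 2 and Remark 3. For the lower bounds we use a tridiagonal resisting oracle, an idea that goes back to Nemirovski [25].

Put $n=N+1$ and fix $h>0$. Once $x_k$ is known, for $1\le k\le n$, we will choose $g_k\in E^*$ vanishing at $x_1,\dots,x_k$. Define

$$Bx=\sum_{j=1}^{n-1}\big(g_{j+1}(x)g_j-g_j(x)g_{j+1}\big),\qquad Ax=Bx-hg_1.$$

The operator $B$ is skew, so $A$ is monotone. Since $g_j(x_k)=0$ for $j\ge k$, the value $Ax_k$ depends only on $g_1,\dots,g_k$. The answers can therefore be given consistently, and the same holds for any fixed multiple of $A$.

For $y\in C$,

$$\langle Ay,x_n-y\rangle=\sum_{j=1}^{n-1}\big(g_{j+1}(y)g_j(x_n)-g_j(y)g_{j+1}(x_n)\big)-hg_1(x_n)+hg_1(y). \tag{14}$$

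If every $g_j(y)$ equals $h$, the sum telescopes. As $g_n(x_n)=0$, the right side is then $h^2$.

(a) Take $P$ and $I$ from Lemma 1 with $m=2n$. Choose a unit vector $a_k\in\ell_2^m$ orthogonal to $a_1,\dots,a_{k-1}$ and to $Px_1,\dots,Px_k$. Put $g_k(x)=(Px,a_k)$. Bessel's inequality gives $\|B\|\le2$.

Let $h=1/(c_E\sqrt n)$ and $y=hI(a_1+\dots+a_n)$. Then $y\in C$ and $g_j(y)=h$ for all $j$. For the operator $A/2$ the gap of $x_n$ is at least $h^2/2$.

(b) *The space.* Let $\mathcal T$ be the tree of nonempty finite sequences of positive integers. For $v\in\mathcal T$ let $\chi_v$ be the indicator of the set of initial segments of $v$, including $v$ itself. Let $E_0$ consist of the complex functions $x=\sum_v\alpha_v\chi_v$ with $\alpha\in\ell_1(\mathcal T)$, normed by $\|\alpha\|_1$. The coefficients are unique, because $\alpha_v$ equals $x(v)$ minus the sum of $x$ over the children of $v$.

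Let $E_1=\ell_2(\mathcal T)$ and $\theta=2/q$. Let $E$ be the space of real-valued elements of the complex interpolation space $[E_0,E_1]_\theta$. We use standard properties of this method [26, Chapters 4 and 5]. Finitely supported functions are dense in $E$, so $E$ is separable. Both $E_0$ and $E_1$ embed contractively in $c_0(\mathcal T)$, and hence so does $E$.

As in [27], consider the map $(x,y)\mapsto(x+y,x-y)$. It has norm at most $1$ from $\ell_1^2(E_0)$ to $\ell_\infty^2(E_0)$, and norm $\sqrt2$ on $\ell_2^2(E_1)$. Interpolation gives, with $p=q/(q-1)$,

$$\Big(\frac{\|x+y\|^q+\|x-y\|^q}2\Big)^{1/q}\le\big(\|x\|^p+\|y\|^p\big)^{1/p}.$$

For unit vectors this reads $\|\frac{x+y}2\|^q+\|\frac{x-y}2\|^q\le1$, so $E$ is $q$-uniformly convex. It also bounds the modulus of smoothness by $(1+t^p)^{1/p}-1=o(t)$, so $E$ is uniformly smooth.

*The operator.* Let $v_1,\dots,v_n$ be a branch, with $v_j$ of length $j$. The bilinear form

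$$\sum_{j=1}^{n-1}\big(x(v_{j+1})y(v_j)-x(v_j)y(v_{j+1})\big)$$

has norm at most $2$ on $E_1$. It also has norm at most $2$ on $E_0$, because along the branch each $\chi_v$ takes values in $\{0,1\}$ and jumps at most once. By bilinear interpolation its norm on $E$ is at most $2$. Moreover,

$$\|\chi_{v_n}\|\le\|\chi_{v_n}\|_{E_0}^{1-\theta}\|\chi_{v_n}\|_{E_1}^{\theta}=n^{1/q}.$$

Put $h=n^{-1/q}$ and $\eta=h^2/(10n)$. The evaluations $\delta_v$ have norm at most $1$, and they tend weak\* to zero along any sequence of distinct nodes. Given $x_k$, we can therefore choose a child $v_k$ of $v_{k-1}$ (a node of length one if $k=1$) such that the restriction of $\delta_{v_k}$ to $\operatorname{span}\{x_1,\dots,x_k\}$ has norm at most $\eta$. Subtract from $\delta_{v_k}$ a norm-preserving extension of this restriction. We obtain $g_k$ that vanishes at $x_1,\dots,x_k$ and satisfies $\|g_k-\delta_{v_k}\|_*\le\eta$.

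Then $\|g_k\|_*\le2$ and $\|B\|\le2+6n\eta\le3$. The point $y=h\chi_{v_n}$ lies in $C$, and $|g_j(y)-h|\le\eta$ for all $j$. By (14),

$$\langle Ay,x_n-y\rangle\ge h^2-5n\eta=h^2/2.$$

For the operator $A/3$ the gap of $x_n$ is at least $n^{-2/q}/6$. ■

## 7. Conclusions

For affine monotone variational inequalities on bounded sets, the rate $1/N$ does not require 2-uniform convexity. The forward-reflected-backward algorithm attains it in every UMD space once the Alber projection is replaced by a stable rule. In infinite-dimensional UMD spaces no deterministic method has a better order. The rate does not extend to all uniformly convex and uniformly smooth spaces, even for operators with a skew linear part.

The estimates count operator evaluations and concern averaged iterates. We do not prove weak convergence of the sequence $(x_n)$ itself, and the rate $1/N$ for nonlinear operators is obtained only under condition (5). Two questions remain open here: an explicit stable rule for the Schatten classes, and a description of all spaces in which affine problems admit the rate $1/N$.
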